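# Decoupled Smoothing: Random External Fields Do Not Make Juntas Easy to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a function of $k$ out of $n$ variables is believed to require time $n^{\Omega(k)}$. For $k=O(\log n)$, it takes polynomial time under product distributions and sparse Markov random fields once their external field is randomly perturbed. Whether this perturbation works for every distribution has been open. We show that it does not, unless juntas are easy in the worst case. Treating the perturbation as a weighting function, we construct distributions that decouple an encoded example from the random field, using only $O(\log\log n)$ bits per encoded bit. A polynomial-time smoothed learner for $k$-juntas therefore learns $\Omega(k/\log\log n)$-juntas under every distribution, with no smoothing. We also show that, under an overlap condition, the random weights expose the Markov boundary of the label to ridge regression. Under this condition and the conjectured hardness of uniform juntas, polynomial-time learnability ends at $k=(\log\log n)^{1+o(1)}$.

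## 1 Introduction

A $k$-junta is a function on $\{\pm1\}^n$ that depends on at most $k$ coordinates. Learning one from random examples is the basic model of learning among irrelevant features (Blum & Langley, 1997). The problem has been studied in three main settings:

- under arbitrary or uniform distributions, where all known algorithms take time $n^{\Omega(k)}$ (Mossel et al., 2004; Valiant, 2015);
- under randomly perturbed product distributions, where $O(\log n)$-juntas take polynomial time (Kalai & Teng, 2008);
- under sparse Markov random fields with a randomly perturbed external field, where they again take polynomial time (Chandrasekaran & Klivans, 2025).

The last result responds to a question of Kalai et al. (2009), who asked whether smoothed learning extends beyond product distributions. A random external field can be applied to any distribution, so the general form of the question remains: *does it make $O(\log n)$-juntas learnable in polynomial time under every distribution?*

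We answer this question negatively, assuming only that juntas are hard without smoothing. A complementary upper bound draws on the view of weighting in Decoupled Causal Discovery (Guan et al., 2026). There, a weight that depends only on the features preserves the mechanism of the target, and it can be designed to remove an unwanted dependence. A generic such weight exposes the Markov boundary (MB).

An external field is a weight of this kind. For the upper bound, we quantify how strongly a random weight exposes the MB. For the lower bound, we design the distribution so that the weight only selects among its components, in a way that is independent of the information they carry.

Our contributions are the following:

- We reduce distribution-free learning of any function to smoothed learning of its composition with parities of length $O(\log\log N)$, where $N$ is the running time of the learner. The reduction is unconditional and allows the learner to know the field.
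- We deduce that smoothed learning of $O(\log n)$-juntas takes time $n^{\Omega(\log n/\log\log n)}$ if the worst-case exponent $\Omega(k)$ is necessary.
- Under an overlap condition, we give a polynomial-time algorithm for $k\le c\log\log n/\log\log\log n$. Under the same condition we rule one out for $k=\omega(\log\log n)$, assuming uniform juntas are hard.

## 2 Related Work

Smoothed learning of decision trees and juntas over product distributions is due to Kalai & Teng (2008). It was extended to DNF by Kalai et al. (2009) and to the ID3 algorithm by Brutzkus et al. (2020). The closest work is Chandrasekaran & Klivans (2025), whose perturbation model we adopt. Their algorithm conditions on the neighbors of each variable and needs a dependency graph of logarithmic degree. Recent results without smoothing rely on high temperature or local samplers (Chandrasekaran et al., 2026; Feng et al., 2026). Evidence that juntas are hard in the worst case appears in Blum et al. (1993), Applebaum et al. (2010) and Vardi (2026). We know of no earlier superpolynomial lower bound for $O(\log n)$-juntas under a random field of constant strength.

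Guan et al. (2026) prove that generic decoupling weights identify the MB at the population level, and they observe that weighting acts as sample selection. They do not consider smoothed learning. Our reduction is in the spirit of Angluin & Kharitonov (1995), who encode examples so that membership queries become useless. Its probabilistic ingredient is the stability of Poisson–Dirichlet weights under reweighting, which is classical in spin glass theory (Ruelle, 1987; Bolthausen & Sznitman, 1998). We also use a classical type of inversion formula (Hirschman & Widder, 1955) and the idea of screening by ridge coefficients (Wang & Leng, 2016). The main new ingredient is an encoding whose bias under such reweighting is doubly exponentially small in its length.

## 3 Smoothed Learning via Decoupling

Section 3.1 defines the model and gives the upper bound. Section 3.2 constructs the hard distributions, and Section 3.3 gives the reduction.

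Throughout, the coordinates of the field $h\in\mathbb R^n$ are i.i.d. from a fixed, efficiently samplable law with bounded density on $[-\sigma,\sigma]$. Here $\sigma>0$ is an arbitrary constant. This covers the model of Chandrasekaran & Klivans (2025). Constants and degrees of polynomials may depend on this law.

### 3.1 Identification of MB via Random Weighting

**Definition 1 (Weighted Distribution).** For a base distribution $D$ on $\{\pm1\}^n$, define
$$D_h(x)=w_h(x)D(x),\qquad w_h(x)=\frac{e^{h\cdot x}}{\mathbb E_{x'\sim D}\,e^{h\cdot x'}}.$$

**Definition 2 (Smoothed Learner).** A *smoothed learner* for a class $\mathcal C$, with error $\varepsilon$ and time $N$, has the following guarantee for every strictly positive $D$ and every $F\in\mathcal C$. Given $h$ and examples $(x,F(x))$ with $x\sim D_h$, it runs in time $N$ and outputs a circuit $\hat F$ such that
$$\mathbb E\Pr_{x\sim D_h}[\hat F(x)\ne F(x)]\le\varepsilon .$$
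The expectation is over $h$, the examples and the learner's coins.

Since $D$ is strictly positive, the MB of the label is exactly the set $J$ of relevant variables of $F$. To identify it from finitely many samples, we ask that no relevant variable be a linear function of the others. Write $\bar x=(1,x)$, and let $\mathrm{dist}$ denote Hamming distance.

**Condition 1 ($B$-Overlap).** A pair $(\nu,F)$ has *$B$-overlap* if, for each $i\in J$, there is an event $A=\{x_{J\setminus i}=a\}$ on which $F\equiv x_i$ or $F\equiv-x_i$, and such that:

1. $\mathbb E_\nu\, B^{-\mathrm{dist}(x_{J\setminus i},\,a)}\le B\,\nu(A)$;
2. $\mathbb E_\nu[(x_i-\beta\cdot\bar x)^2\mid A]+\|\beta\|^2\ge 1/B$ for every $\beta\in\mathbb R^{n+1}$ with $\beta_i=0$.

*Remark 1.* Call $\nu$ *$\kappa$-regular* if flipping one bit changes $\nu(x)$ by a factor of at most $\kappa$. Then the left side of (1) is at most $(1+\kappa/B)^k\nu(A)$. Also $\mathrm{Var}(x_i\mid x_{-i})\ge4\kappa/(1+\kappa)^2\ge1/\kappa$. So every $k$-junta has $3\kappa k$-overlap under $\nu$, whatever the order of the interactions in $\nu$.

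**Theorem 1 (MB Identification).** *Let $B\ge2$ and $0<\varepsilon<1/2$. There is an algorithm with running time $\mathrm{poly}(n)\exp(B^{O(k)}/\varepsilon)$ such that, for every strictly positive $D$ and every $k$-junta $F$,*
$$\Pr\big[(D_h,F)\text{ has }B\text{-overlap and the output has error}>\varepsilon\big]\le\varepsilon .$$

The algorithm fits one ridge regression and then searches exhaustively among the variables with large coefficients. Its cost is doubly exponential in $k$, whereas product distributions need only $2^{O(k)}$. We next show that a loss of this kind is inherent.

### 3.2 Construction of Decoupled Base Distributions

We would like to encode each bit of a hard instance as the parity of a block of $\ell$ bits, so that the field does not bias it. A uniformly random encoding retains a bias of $2^{-\Theta(\ell)}$. Hiding this from $N$ samples requires $\ell=\Omega(\log N)$, so an $O(\log n)$-junta could hold only $O(1)$ encoded bits.

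Instead, we mix infinitely many encoded examples with heavy-tailed weights. The field then selects a component in proportion to a fractional power $Z^\alpha$ of its partition function. When $\alpha$ is close to $1$, almost every sample comes from a previously unseen component, so the learner must generalize. The slight nonlinearity of $Z^\alpha$ is still enough to cancel the bias.

Let $m$ be even, and set $\alpha=1-2^{-m/2}$.

**Definition 3 (Flat Prior).** A probability measure $\rho$ on $\mathbb R$ is *$\delta$-flat* if there is a polynomial $Q$ of degree less than $m$ such that
$$\big|\mathbb E_{\theta\sim\rho}\cosh^\alpha(z-\theta)-Q(z)\big|\le\delta\qquad\text{for all real }|z|\le m/200 .$$

**Proposition 1 (Existence of Flat Priors).** *For all sufficiently large even $m$ and all $\delta$ with $4\exp(-e^{m/400})\le\delta\le1/2$, a finitely supported $\delta$-flat prior can be computed in time $\mathrm{poly}(2^m/\delta)$.*

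Fix such a prior $\rho$. Let $r\ge1$ be the least integer with $\tanh^r\sigma\le\tanh(1/200)$. A *block* consists of $m$ *groups* of $r$ bits, so it has length $\ell=mr$. We divide the coordinates into $d=\lfloor n/\ell\rfloor$ blocks and some leftover coordinates. Let $\pi(x)\in\{\pm1\}^d$ be the vector of block parities.

For $a\in\{\pm1\}^m$, let $\chi(a)=\prod_i a_i$, and let $U_a$ be uniform on the blocks whose group parities are $a$. Define the measure
$$\mu_{a,\theta}=\tfrac12\big(e^{-\theta}U_a+e^{\theta}U_{-a}\big).$$
Because $m$ is even, every block in its support has parity $\chi(a)$. For $b=\pm1$, let $\lambda_b$ be the law of $(a,\theta)$ in which $a$ is uniform subject to $\chi(a)=b$, and $\theta\sim\rho$ is independent of $a$.

**Definition 4 (Decoupled Base Distribution).** Let $P$ be a distribution on $\{\pm1\}^d$, and let $P_\delta=(1-\delta)P+\delta\cdot\mathrm{Uniform}$.

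- A *state* $S=(s_1,\dots,s_d)$ is drawn by taking $b\sim P_\delta$ and then $s_j\sim\lambda_{b_j}$ independently.
- Its measure $\mu_S$ is the product of the $\mu_{s_j}$ and the uniform distribution on the leftover coordinates.

Let $S_1,S_2,\dots$ be i.i.d. states. Let $\xi_1>\xi_2>\cdots$ be an independent Poisson process on $(0,\infty)$ with intensity $\alpha\xi^{-1-\alpha}d\xi$. The *decoupled base distribution* of $P$ is
$$D\ \propto\ \sum_t\xi_t\,\mu_{S_t}.$$

This random distribution is chosen independently of $h$. It is strictly positive almost surely, since every possible state occurs.

For a block $j$, let $Z_j(s)$ be the integral of $\exp(\sum_{i\in\text{block }j}h_ix_i)$ against $\mu_s$, and set
$$\lambda^h_{j,b}(s)\ \propto\ Z_j(s)^\alpha\,\lambda_b(s).$$
Let $\mu_{S,h}$ be the probability distribution proportional to $e^{h\cdot x}\mu_S(x)$. Neither distribution depends on $P$.

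**Proposition 2 (Decoupling).** *Fix any $h\in[-\sigma,\sigma]^n$. There is a distribution $P^h$ with*
$$d_{\mathrm{TV}}(P^h,P)\le(2d+1)\delta$$
*such that $D_h$ has the same law as $\sum_tW_t\,\mu_{S'_t,h}$. Here $W_t=\xi_t/\sum_u\xi_u$, and the states $S'_t$ are i.i.d. and independent of $W$. Each is drawn by taking $b\sim P^h$ and then $s_j\sim\lambda^h_{j,b_j}$ independently.*

Thus the field changes how examples are encoded, while the encoded examples are almost independent of it.

### 3.3 Reduction from the Worst Case

Given $N\ge n\ge3$ and $\gamma\in(0,1)$, set
$$\delta=\frac{\gamma}{24N^2},\qquad m=\text{the least even integer}\ \ge\ \max\Big\{m_0,\ 400\ln\frac{10\ln N}{\gamma}\Big\},\tag{1}$$
where $m_0$ is a sufficiently large constant. Then $e^{m/400}\ge\ln(4/\delta)$, so Proposition 1 applies. The block length is $\ell=O(\log\log N+\log(2/\gamma))$.

---

**Algorithm 1** Distribution-free learning from a smoothed learner

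**Require:** A smoothed learner $\mathcal A$ with time $N$; examples $(b,f(b))$ with $b\sim P$
**Ensure:** A hypothesis $\hat f$ on $\{\pm1\}^d$

1. Compute a $\delta$-flat prior and draw $h$.
2. For $t=0,\dots,N-1$:
   - Let $K$ states exist, with use counts $n_1,\dots,n_K$. Reuse state $u$ with probability $(n_u-\alpha)/t$.
   - Otherwise, and always when $t=0$, create a state. To do so, request $(b,f(b))$, draw $s_j\sim\lambda^h_{j,b_j}$ for each $j$, and label the state $f(b)$.
   - For the chosen state $S$, draw $x\sim\mu_{S,h}$ and record it with the label of $S$.
3. Run $\mathcal A$ on $h$ and the recorded examples to obtain $\hat F$.
4. Return the following hypothesis, with its coins fixed at random. On input $b$, draw $s_j\sim\lambda^h_{j,b_j}$ for each $j$, draw $x\sim\mu_{S,h}$, and output $\hat F(x)$.

---

**Theorem 2 (Worst-Case-to-Smoothed Reduction).** *Let $\mathcal A$ be a smoothed learner for a class $\mathcal C$ on $n$ variables, with error $\varepsilon$ and time $N\ge n$. Choose the parameters by (1), and suppose $d\ge1$. Then Algorithm 1 runs in time $\mathrm{poly}(N/\gamma)$. For every distribution $P$ on $\{\pm1\}^d$ and every $f$ with $f\circ\pi\in\mathcal C$, its output has expected error at most $\varepsilon+\gamma$ under $P$.*

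For uniform $P$, the hard instances also satisfy the hypothesis of Theorem 1.

**Proposition 3 (Overlap of the Hard Instances).** *Let $P$ be uniform, choose the parameters by (1), and let $F$ be a $k$-junta with $k\le\log n$. For every $h\in[-\sigma,\sigma]^n$, the pair $(D_h,F)$ has $O(k/\gamma)$-overlap with probability at least $1-\gamma/4$ over $D$.*

## 4 Consequences

### 4.1 Arbitrary Base Distributions

If $f$ is a $k'$-junta, then $f\circ\pi$ is a $k'\ell$-junta. Theorem 2 therefore gives the following.

**Corollary 1.** *Fix $\varepsilon<1/2$ and let $k=k(n)\le\log n$.*

1. *Suppose $k$-juntas have a polynomial-time smoothed learner with error $\varepsilon$. Then, for some $\ell=O(\log\log n)$, the $\lfloor k/\ell\rfloor$-juntas on $\lfloor n/\ell\rfloor$ variables are PAC learnable in polynomial time under every distribution.*
2. *Suppose distribution-free learning of $k'$-juntas on $d$ variables requires time $d^{\Omega(k')}$ for $k'\le\log d$. Then smoothed learning of $k$-juntas with error $\varepsilon$ requires time $n^{\Omega(k/\log\log n)}$.*

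No polynomial-time algorithm is known for juntas of any unbounded size. A $k$-junta has a decision tree and a DNF of size at most $2^k$, so the lower bounds also apply to both classes.

### 4.2 The Threshold under Overlap

**Assumption 1 (Hardness of Uniform Juntas).** There is no $k'(d)\to\infty$ for which $k'$-juntas on $d$ variables can be learned to expected error $1/4$ in polynomial time under the uniform distribution.

Say that a learner *succeeds under $B$-overlap* if it meets Definition 2 with $\varepsilon=1/8$, where errors count only when $(D_h,F)$ has $B$-overlap.

**Corollary 2.** *There are constants $c,C>0$ such that the following hold for $B=Ck$.*

1. *If $k\le c\log\log n/\log\log\log n$, a polynomial-time learner for $k$-juntas succeeds under $B$-overlap.*
2. *If $k=\omega(\log\log n)$ and Assumption 1 holds, no such learner exists.*

## 5 Discussion

A random external field does not by itself make juntas easy to learn. Over arbitrary base distributions, smoothed learning is as hard as worst-case learning, up to a factor of $O(\log\log n)$ in the junta size. The known polynomial-time results therefore depend on the structure of the base distribution as well as on the perturbation. Appendix C describes the cases that our results leave open.

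## References

D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 1995.

B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. *STOC*, 2010.

A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

A. Blum and P. Langley. Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 1997.

E. Bolthausen and A.-S. Sznitman. On Ruelle's probability cascades and an abstract cavity method. *Communications in Mathematical Physics*, 1998.

A. Brutzkus, A. Daniely, and E. Malach. ID3 learns juntas for smoothed product distributions. *COLT*, 2020.

G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. *NeurIPS*, 2025.

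DLMF. *NIST Digital Library of Mathematical Functions*, Section 5.12.

W. Feng, X. Yang, Y. Yu, and Y. Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.

Z. Guan, F. Wu, and K. Kuang. Decoupled causal discovery. arXiv preprint, 2026.

I. Hirschman and D. Widder. *The Convolution Transform*. Princeton University Press, 1955.

A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.

A. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

E. Mossel, R. O'Donnell, and R. Servedio. Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences*, 2004.

J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.

W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics*, 1987.

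R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

X. Wang and C. Leng. High dimensional ordinary least squares projection for screening variables. *Journal of the Royal Statistical Society, Series B*, 2016.

## A Omitted Proofs

We begin with three standard facts. In the first two, $(\xi_t)$ is the process of Definition 4. Its sum is finite almost surely because $\alpha<1$, and $W_t=\xi_t/\sum_u\xi_u$.

**Lemma A.1 (Stability under Reweighting).** *Let $S_t$ be i.i.d. from a law $\Lambda$ on a finite set, independently of $(\xi_t)$, and let $Z$ be a positive function on that set. After normalization, the random measure with mass $\xi_tZ(S_t)$ at $S_t$ has the same law as the measure with mass $W_t$ at $S'_t$. Here the $S'_t$ are independent of $W$ and i.i.d. from the law proportional to $Z^\alpha\Lambda$.*

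*Proof.* By the marking and mapping theorems, $(\xi_tZ(S_t),S_t)$ is a Poisson process with intensity $\alpha\xi^{-1-\alpha}d\xi\otimes Z^\alpha\Lambda$. Dividing all first coordinates by $(\mathbb E_\Lambda Z^\alpha)^{1/\alpha}$ turns the second factor into a probability measure. It does not change the normalized weights. ∎

**Lemma A.2 (Chinese Restaurant Process; Pitman, 2006, Chapters 3–4).** *Draw indices i.i.d. from $W$, and average over $W$. Condition on the partition of the first $t\ge1$ draws into classes of equal indices, with sizes $n_1,\dots,n_K$. The next draw joins class $u$ with probability $(n_u-\alpha)/t$, and is new with probability $\alpha K/t$.*

The number of classes therefore satisfies $\mathbb EK_{t+1}=(1+\alpha/t)\,\mathbb EK_t$. Hence
$$\Pr[\text{draw }N+1\text{ is new}]=\frac{\alpha\,\mathbb EK_N}{N}=\prod_{t=1}^N\Big(1-\frac{1-\alpha}{t}\Big)\ge1-(1-\alpha)(1+\ln N).\tag{2}$$

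**Lemma A.3 (Beta Integrals; DLMF).** *For $p>1$ and $\omega\in\mathbb R$,*
$$\int_{\mathbb R}\frac{e^{-i\omega t}}{\cosh^pt}\,dt=\frac{2^{p-1}|\Gamma(\frac{p+i\omega}2)|^2}{\Gamma(p)},\qquad\int_{-\pi/2}^{\pi/2}e^{-\omega y}\cos^{p-2}y\,dy=\frac{\pi\,\Gamma(p-1)}{2^{p-2}|\Gamma(\frac{p+i\omega}2)|^2}.$$
*In particular, their product is $2\pi/(p-1)$.*

### A.1 MB Identification

We first show that a bounded holomorphic function which is large at one point is rarely tiny at a random point.

**Lemma A.4 (Anticoncentration).** *Let $\Phi$ be holomorphic on $|\mathrm{Im}\,z|<\pi/4$, with $|\Phi|\le1$. For every real $g$,*
$$\mathbb E\big[-\ln|\Phi(h_1)|\big]\le Ce^{2|g|}\big(-\ln|\Phi(g)|\big).$$

*Proof.* We may assume $\Phi(g)\ne0$. The map $\tanh$ takes the strip conformally onto the unit disc. Put $w_0=\tanh g$, $X=\tanh h_1$ and $R=\tanh\sigma$. Then $X$ has bounded density on $[-R,R]$, and $1-w_0^2\ge e^{-2|g|}$.

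On the disc, $\Phi$ is a Blaschke product times a zero-free function of modulus at most $1$ (Rudin, 1987, Theorem 17.9). Each factor contributes a nonnegative term to $-\ln|\Phi|$, so we treat the factors separately.

The term of the zero-free factor is harmonic. By Harnack's inequality, its value at $X$ is at most $e^{2\sigma+2|g|}$ times its value at $w_0$.

For a factor $b(w)=(w-\zeta)/(1-\bar\zeta w)$, we have
$$-\ln|b(w_0)|\ge\frac{1-|b(w_0)|^2}{2}=\frac{(1-w_0^2)(1-|\zeta|^2)}{2|1-\bar\zeta w_0|^2}\ge\frac{e^{-2|g|}(1-|\zeta|^2)}8,$$
$$-\ln|b(X)|=\frac12\ln\Big(1+\frac{(1-X^2)(1-|\zeta|^2)}{|X-\zeta|^2}\Big).$$
If $|\zeta|\ge(1+R)/2$, the last quantity is at most $2(1-|\zeta|^2)/(1-R)^2$. Otherwise its expectation is at most $\mathbb E\ln(2/|X-\zeta|)=O(1)$, while $1-|\zeta|^2=\Omega(1)$. In both cases the expectation is $O(1-|\zeta|^2)$, as required. ∎

**Proof of Theorem 1.** Condition on $h_{-J}$. For $g\in\mathbb R^J$, let $\nu_g=D_{(g,h_{-J})}$ and
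$$\beta(g)=\arg\min_\beta\ \mathbb E_{\nu_g}(F-\beta\cdot\bar x)^2+\|\beta\|^2 .$$
We may assume that $(\nu_{g^0},F)$ has $B$-overlap for some $g^0\in[-\sigma,\sigma]^J$, since otherwise the bad event is empty. Fix $i\in J$, and take $a$ and $A$ from Condition 1 at $g^0$.

***A point with a large coefficient.*** Obtain $g^*$ from $g^0$ by adding $\frac12\ln(32B^3)\,a$ on the coordinates $J\setminus i$. Up to normalization, this multiplies $\nu_{g^0}$ by $(32B^3)^{-\mathrm{dist}(x_{J\setminus i},a)}$. The conditional law on $A$ is unchanged. Part 1 of Condition 1 gives $\nu_{g^*}(A^c)\le1/(32B)$.

Consider the positive semidefinite quadratic form
$$T(u,u)=\min_{\beta:\,\beta_i=0}\ \mathbb E_{\nu_{g^*}}(u-\beta\cdot\bar x)^2+\|\beta\|^2\ \le\ \mathbb E_{\nu_{g^*}}u^2 .$$
Part 2 of Condition 1 gives $s:=T(x_i,x_i)\in[1/(2B),1]$. Write $F=\pm x_i+e$, where $e$ vanishes on $A$. Then $T(e,e)\le4\nu_{g^*}(A^c)\le s/4$. By Cauchy–Schwarz, $|T(F,x_i)|\ge s/2$.

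The coefficient $\beta_i(g^*)$ minimizes $T(F-tx_i,F-tx_i)+t^2$ over $t$. Therefore
$$|\beta_i(g^*)|=\frac{|T(F,x_i)|}{1+s}\ge\frac1{8B}.$$

***Holomorphic extension.*** Let one coordinate of $g$ range over $|\mathrm{Im}\,z|<\pi/4$, with the others real. The weights $v(x)=D(x)e^{(g,h_{-J})\cdot x}$ satisfy $\mathrm{Re}\,v\ge|v|/\sqrt2$. The normal equations are $M\beta=y$, where
$$M=\sum_xv(x)(\bar x\bar x^\top+I),\qquad y=\sum_xv(x)F(x)\bar x .$$
Let $q(u)=\sum_x|v(x)|\,(|u\cdot\bar x|^2+\|u\|^2)$ and $V=\sum_x|v(x)|$. For every complex vector $u$, we have $\mathrm{Re}\,u^*Mu\ge q(u)/\sqrt2$. So $M$ is invertible and $\beta$ is holomorphic. Moreover,
$$q(\beta)/\sqrt2\le|\beta^*y|\le\sqrt{q(\beta)V}.$$
Hence $V\|\beta\|^2\le q(\beta)\le2V$, and $\|\beta\|\le\sqrt2$.

***A random point.*** Apply Lemma A.4 to $\beta_i/\sqrt2$, one coordinate at a time. Since $e^{2|g_j^*|}=O(B^3)$ for every $j$,
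$$\mathbb E\Big[-\ln\frac{|\beta_i(h_J)|}{\sqrt2}\Big]\le(CB^3)^k\ln(12B)=B^{O(k)}.$$
By Markov's inequality and a union bound over $i\in J$, with probability at least $1-\varepsilon/2$ every relevant coefficient has magnitude at least $\tau=\exp(-B^{O(k)}/\varepsilon)$.

***Estimation.*** Let $\hat\beta$ be the empirical ridge solution. The normalized empirical matrix is at least $I$, and each of its entries is an average of bounded variables. So $\mathrm{poly}(n/\tau)$ examples give $\|\hat\beta-\beta\|\le\tau/2$ with probability $1-\varepsilon/4$.

The set $L=\{i:|\hat\beta_i|\ge\tau/2\}$ then contains $J$. Comparing the objective with its value at zero gives $\|\hat\beta\|\le1$, so $|L|\le4/\tau^2$.

Draw $O((2^k+k\log n+\log(1/\varepsilon))/\varepsilon)$ further examples. Search the subsets of $L$ of size at most $k$ for a consistent junta. By a union bound over all $k$-juntas, the result has error at most $\varepsilon$ with probability $1-\varepsilon/4$. The total time is $\mathrm{poly}(n)\,\tau^{-O(k)}$. ∎

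### A.2 Existence of Flat Priors

Lemma A.5 writes a decaying holomorphic function as a signed mixture of shifts of $\cosh^\alpha$. Lemma A.6 uses it to remove a Taylor remainder from a positive mixture, without losing positivity. In this subsection, $C$ denotes absolute constants and $*$ denotes convolution.

**Lemma A.5 (Inversion).** *Let $1/2\le\alpha<1$. Let $G$ be holomorphic near the strip $|\mathrm{Im}\,z|\le2$ and real on $\mathbb R$. Suppose $|G(z)|\le\eta e^{-2|\mathrm{Re}\,z|}$ on the strip. Then $G=c*\cosh^\alpha$ on $\mathbb R$, for a real function $c$ with*
$$|c(\theta)|\le\frac{C\eta}{1-\alpha}\,e^{-2|\theta|}.$$

*Proof.* Let $\mathcal L=d^2/dz^2-\alpha^2$ and $H=\mathcal LG$. By Cauchy's estimates, $|G'|$ and $|H|$ are at most $C\eta e^{-2|\mathrm{Re}\,z|}$ on $|\mathrm{Im}\,z|\le\pi/2$. Define
$$c(\theta)=\frac1{2\pi\alpha}\int_{-\pi/2}^{\pi/2}H(\theta+iy)\cos^{-\alpha}y\,dy .$$
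This is real because $H(\bar z)=\overline{H(z)}$. The inequality $\cos y\ge1-2|y|/\pi$ gives $\int\cos^{-\alpha}y\,dy\le\pi/(1-\alpha)$, which proves the bound on $c$.

Direct differentiation gives
$$\mathcal L\cosh^\alpha=\alpha(1-\alpha)\cosh^{\alpha-2}.$$
Shifting the contour shows that the Fourier transform of $H(\cdot+iy)$ is $e^{-\omega y}\hat H(\omega)$. By Lemma A.3 with $p=2-\alpha$, the Fourier transform of $\mathcal L(c*\cosh^\alpha)$ is therefore
$$\alpha(1-\alpha)\cdot\frac{1}{2\pi\alpha}\cdot\frac{2\pi}{1-\alpha}\,\hat H=\hat H .$$
Hence $c*\cosh^\alpha-G=A_+e^{\alpha z}+A_-e^{-\alpha z}$ for some constants $A_\pm$.

Letting $z\to\pm\infty$ and using dominated convergence gives $A_\pm=2^{-\alpha}\int c(\theta)e^{\mp\alpha\theta}d\theta$. By another contour shift, this is a multiple of $\int(\mathcal LG)(\theta)e^{\mp\alpha\theta}d\theta$. That integral vanishes by integration by parts, since $\mathcal Le^{\mp\alpha\theta}=0$. ∎

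**Lemma A.6 (A Flat Density).** *For all sufficiently large even $m$, there is an $\exp(-e^{m/400})$-flat probability density $\rho$ with $\mathbb E_\rho e^{3|\theta|/2}\le e^{O(m)}$. Its polynomial $Q=\sum_{j<m}Q_jz^j$ satisfies $|Q_j|\le2e^{3m}m^{-j}$.*

*Proof.* ***Baseline.*** Let $p_m$ be the $\mathcal N(0,m)$ density. Define the probability density $\rho_0=p_m*e^{-2|\cdot|}$. For a standard normal $X$, Jensen's inequality gives
$$\rho_0(\theta)\ge e^{-2|\theta|}\,\mathbb Ee^{-2\sqrt m|X|}\ge e^{-2|\theta|-2\sqrt m}.\tag{3}$$

Let $\varphi_0=\rho_0*\cosh^\alpha$. We have $(e^{-2|\cdot|}*\cosh^\alpha)(u)\le2e^{|u|}$ and $|p_m(x+iy)|=p_m(x)e^{y^2/(2m)}$. So $\varphi_0$ is entire, and
$$|\varphi_0(x+iy)|\le4\exp\Big(|x|+\frac m2+\frac{y^2}{2m}\Big).$$
For $m\ge4$, Cauchy's estimate on a circle of radius $m$ now yields
$$|\varphi_0^{(j)}(\zeta)|\le j!\,m^{-j}e^{3m+|\mathrm{Re}\,\zeta|}\qquad\text{whenever }|\mathrm{Im}\,\zeta|\le2.\tag{4}$$

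***Remainder.*** Let $Q^0$ be the Taylor polynomial of $\varphi_0$ at $0$ of degree $m-1$, and let $R=\varphi_0-Q^0$. The inequalities $t\le e^{t-1}$ and $21\ge e^3$ imply $(|z|/m)^m\le e^{21|z|-4m}$. Taylor's theorem and (4) therefore give, on $|\mathrm{Im}\,z|\le2$,
$$|R(z)|\le(|z|/m)^me^{3m+|z|}\le e^{22|z|-m}.\tag{5}$$

***Cutoff.*** Define
$$v(z)=\frac{e^{m/200}}{\cosh(z/2)},\qquad\Psi(z)=\big(1-e^{-v(z)}\big)^{48}.$$
For $z=x+iy$ with $|y|\le2$, we have $\mathrm{Re}\cosh(z/2)\ge\cos(1)\cosh(x/2)\ge e^{|x|/2}/4$. Hence $\mathrm{Re}\,v>0$, and
$$|1-e^{-v}|\le|v|\le4e^{m/200-|x|/2}.$$
Together with (5), this gives
$$|R(z)\Psi(z)|\le Ce^{-3m/4}e^{-2|x|}.\tag{6}$$
For real $|z|\le m/200$, we have $v(z)\ge e^{m/400}$, and so
$$|R(z)(1-\Psi(z))|\le48\,e^{-0.89m}\exp(-e^{m/400}).\tag{7}$$

***Correction.*** By (6) and Lemma A.5, we can write $R\Psi=c*\cosh^\alpha$. Since $1-\alpha\ge e^{-m/2}$, we have $|c(\theta)|\le Ce^{-m/4}e^{-2|\theta|}$. By (3), $|c|\le\rho_0/2$ for large $m$.

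Thus $\rho_0-c$ is positive, with total mass $M\in[1/2,3/2]$, and
$$(\rho_0-c)*\cosh^\alpha=Q^0+R(1-\Psi).$$
Take $\rho=(\rho_0-c)/M$ and $Q=Q^0/M$. Flatness follows from (7), and the coefficient bound follows from (4). The moment bound follows from $\rho\le3\rho_0$. ∎

**Proof of Proposition 1.** Draw $\theta$ from the density of Lemma A.6. If $|\theta|>A$, replace it by $0$. Otherwise round it toward $0$ to a multiple of $u$. For $|z|\le m/200$, this changes $\mathbb E\cosh^\alpha(z-\theta)$ by at most
$$e^{m+A}u+e^{m-A/2}\,\mathbb Ee^{3|\theta|/2}.$$
This is at most $\delta/4$ for suitable $A=O(m+\log(1/\delta))$ and $u=1/\mathrm{poly}(2^m/\delta)$. So a $\delta/2$-flat prior exists on an explicit grid of polynomial size, with $|Q_j|\le2e^{3m}m^{-j}$.

Consider any prior on this grid and any $Q$ obeying these coefficient bounds. The approximation error is $e^{O(m+A)}$-Lipschitz in $z$ on $|z|\le m/200$. To obtain a $\delta$-flat prior, it thus suffices to require error at most $3\delta/4$ at $\mathrm{poly}(2^m/\delta)$ equally spaced points.

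These requirements form a linear program in the grid probabilities and the coefficients of $Q$. It is feasible with error $\delta/2$, so its data can be rounded to rationals of polynomial length. Solving it takes time $\mathrm{poly}(2^m/\delta)$. ∎

### A.3 Decoupling and Correctness of the Reduction

**Proof of Proposition 2.** Fix a block $j$. For each of its groups $u\in[m]$, define $\tilde h_u$ by
$$\tanh\tilde h_u=\prod_{i\in\text{group }u}\tanh h_i .$$
By the choice of $r$, we have $|\tilde h_u|\le1/200$.

Over the strings of group $u$ with parity $a_u$, the average of $\exp(\sum_ih_ix_i)$ is
$$\Big(\prod_i\cosh h_i\Big)\big(1+a_u\tanh\tilde h_u\big)=\frac{\prod_i\cosh h_i}{\cosh\tilde h_u}\,e^{a_u\tilde h_u}.$$
Consequently, for some $C_j>0$ depending only on $h$,
$$Z_j(a,\theta)=C_j\cosh(\tilde h\cdot a-\theta).\tag{8}$$

Let $\varphi(z)=\mathbb E_\rho\cosh^\alpha(z-\theta)$ and $M_{j,b}=\mathbb E_{\lambda_b}Z_j^\alpha$. For uniform $a\in\{\pm1\}^m$,
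$$M_{j,+1}-M_{j,-1}=2C_j^\alpha\,\mathbb E_a\big[\chi(a)\varphi(\tilde h\cdot a)\big].$$
Since $\deg Q<m$, every monomial of $Q(\tilde h\cdot a)$ omits some $a_u$. Hence $\mathbb E_a[\chi(a)Q(\tilde h\cdot a)]=0$. As $|\tilde h\cdot a|\le m/200$, flatness gives
$$|M_{j,+1}-M_{j,-1}|\le2\delta C_j^\alpha .$$
Both numbers are at least $C_j^\alpha$, so they are within a factor $1+2\delta$ of each other.

Let $Z(S)=\sum_xe^{h\cdot x}\mu_S(x)$, which is proportional to $\prod_jZ_j(s_j)$. Then
$$D_h\propto\sum_t\xi_tZ(S_t)\,\mu_{S_t,h}.$$
Lemma A.1 gives the stated representation, with
$$P^h(b)\ \propto\ P_\delta(b)\prod_jM_{j,b_j}.$$
Thus $P^h\ge(1+2\delta)^{-d}P_\delta\ge(1-2d\delta)P_\delta$ pointwise. Adding $d_{\mathrm{TV}}(P_\delta,P)\le\delta$ completes the proof. ∎

**Proof of Theorem 2.** Let $F=f\circ\pi$. Every point in the support of a state generated from $b$ has block parities $b$, and hence label $f(b)$. We compare three experiments. Each trains $\mathcal A$ on $N$ examples and tests it on one more.

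***Experiment 1.*** Draw the decoupled base distribution $D$ of $P$, draw $h$ independently, and sample from $D_h$. Definition 2 applies to almost every realization of $D$. So the probability of a test error is at most $\varepsilon$.

Now condition on $h$ and average over $D$. By Proposition 2 and Lemma A.2, the $N+1$ examples follow step 2 of Algorithm 1, with $P^h$ in place of $P$.

***Experiment 2.*** Force the test example to use a new state. By (2) and (1), the error probability changes by at most
$$2^{-m/2}(1+\ln N)\le\gamma/4 .$$

***Experiment 3.*** Replace $P^h$ by $P$ in each of the at most $N+1$ draws of $b$. The error probability changes by at most
$$(N+1)(2d+1)\delta\le6N^2\delta=\gamma/4 .$$

Experiment 3 is Algorithm 1, tested on a fresh $b\sim P$. Finite-precision sampling adds at most $\gamma/4$ (Appendix B). The expected error is therefore at most $\varepsilon+3\gamma/4$. Appendix B also bounds the running time. ∎

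**Proof of Corollary 1.** Take a constant $\gamma<1/2-\varepsilon$. In both parts we may assume $n\le N\le n^{\log n}$, so that $\ell=O(\log\log n)$.

By Theorem 2, the $\lfloor k/\ell\rfloor$-juntas on $d=\lfloor n/\ell\rfloor$ variables are learnable under every distribution in time $\mathrm{poly}(N)$, with expected error $1/2-\Omega(1)$. Repetition with validation turns this into a weak PAC learner. Boosting turns that into a PAC learner with polynomial overhead (Schapire, 1990). This proves part 1.

Under the hypothesis of part 2, we obtain $\mathrm{poly}(N)\ge d^{\Omega(\lfloor k/\ell\rfloor)}$. Together with $N\ge n$, this gives the claim. ∎

### A.4 Overlap of the Hard Instances

**Proof of Proposition 3.** Use the representation $D_h=\sum_tW_t\mu_{S'_t,h}$, and let $\bar D=\mathbb E\,\mu_{S'_1,h}=\mathbb ED_h$. We show that $\bar D$ is regular, and then transfer overlap from $\bar D$ to $D_h$.

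***Regularity of $\bar D$.*** Since $P$ is uniform, $\bar D$ is a product over the blocks and the leftover coordinates. By (8), its factor on a block with group parities $a(x)$ is proportional to
$$e^{h\cdot x}\;\mathbb E_\rho\big[e^{-\theta}\cosh^{\alpha-1}(z-\theta)+e^{\theta}\cosh^{\alpha-1}(z+\theta)\big],\qquad z=\tilde h\cdot a(x).$$
Flipping a bit moves $z$ by at most $1/100$, and $\ln\cosh$ is $1$-Lipschitz. Hence $\bar D$ is $\kappa$-regular with $\kappa=e^{2\sigma+1}$.

For each $i\in J$, fix an event $A_i=\{x_{J\setminus i}=a^i\}$ on which $F\equiv\pm x_i$. Regularity gives $\bar D(A_i)\ge(1+\kappa)^{-k}$. Put
$$\tau=\frac{(1+\kappa)^{-k}}{8\kappa},\qquad N'=\Big\lceil\frac{12k(n+1)^2}{\gamma\tau^2}\Big\rceil,\qquad M=\frac{12ek}{\gamma},\qquad B=4\kappa M .$$
Call an index $t$ *light* if $W_t\le1/N'$, and let $L$ be the total weight of the light indices.

***Three events.*** Each of the following fails with probability at most $\gamma/12$.

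(a) *We have $L\ge1/2$.* An index that is not light appears among $N'$ draws with probability at least $1/2$. By (2),
$$\mathbb E[1-L]\le2(1-\alpha)(1+\ln N').$$
Here $\ln N'=O(\log(n/\gamma))$, because $k\le\log n$. Also, (1) gives $1-\alpha\le2^{-m_0/4}(\gamma/\ln N)^2$. Markov's inequality proves the claim for large $m_0$.

(b) *For all $i\in J$,*
$$\Big\|\sum_{t\text{ light}}W_t\,\mathbb E_{\mu_{S'_t,h}}[1_{A_i}\bar x\bar x^\top]-L\,\mathbb E_{\bar D}[1_{A_i}\bar x\bar x^\top]\Big\|_F\le\tau .$$
Given $W$, each entry has mean zero and variance at most $\sum_{t\text{ light}}W_t^2\le1/N'$. Apply Markov's inequality to the squared norm and take a union bound.

(c) *For all $i\in J$,*
$$\mathbb E_{D_h}B^{-\mathrm{dist}(x_{J\setminus i},a^i)}\le M\bar D(A_i).$$
Since $B\ge\kappa k$, Remark 1 bounds the mean of the left side by $e\bar D(A_i)$. Again apply Markov's inequality and a union bound.

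***Conclusion.*** Suppose all three events hold. By (a) and the constant entry in (b),
$$D_h(A_i)\ge\bar D(A_i)/2-\tau\ge\bar D(A_i)/4 .$$
With (c), this gives part 1 of Condition 1.

For part 2, we may assume $\|\beta\|\le1$. Then $x_i-\beta\cdot\bar x$ is a linear form in $\bar x$ whose coefficient vector has squared norm at most $2$. By (a), (b) and Remark 1,
$$\mathbb E_{D_h}\big[1_{A_i}(x_i-\beta\cdot\bar x)^2\big]\ge\frac{\bar D(A_i)}{2\kappa}-2\tau\ge\frac{\bar D(A_i)}{4\kappa}.$$
By (c), $D_h(A_i)\le M\bar D(A_i)$. So the conditional expectation is at least $1/(4\kappa M)=1/B$. ∎

**Proof of Corollary 2.** For part 1, apply Theorem 1 with $\varepsilon=1/16$. The expected error counted under overlap is at most $1/8$. The running time is $\mathrm{poly}(n)\exp(k^{O(k)})$, which is polynomial in the stated range.

For part 2, we may assume $k\le\log n$, since $B$-overlap implies $B'$-overlap for all $B'\ge B$. Take $\gamma=1/8$, and let $C$ be large enough for Proposition 3. Suppose a polynomial-time learner succeeds under $Ck$-overlap, and repeat the proof of Theorem 2 with uniform $P$.

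By Proposition 3, the error probability in Experiment 1 is at most $1/8+\gamma/4$. The remaining steps add at most $3\gamma/4$. So Algorithm 1 learns $\lfloor k/\ell\rfloor$-juntas under the uniform distribution to expected error $1/4$, in polynomial time. Since $k/\ell\to\infty$, this contradicts Assumption 1. ∎

## B Computational Complexity of the Reduction

Algorithm 1 never constructs $D$. It generates at most $N$ states, as they are needed.

By (1), $2^\ell=\mathrm{poly}(\log N/\gamma)$ and $1/\delta=O(N^2/\gamma)$. Proposition 1 therefore computes the prior $\rho$ in time $\mathrm{poly}(N/\gamma)$. Each $\lambda^h_{j,b}$ is an explicit distribution on at most $2^m|\mathrm{supp}\,\rho|$ points. Each $\mu_{S,h}$ is a product of explicit distributions on at most $2^\ell$ points.

The algorithm and one evaluation of its hypothesis make $O(Nn)$ draws from such tables. Computing the tables to inverse polynomial accuracy changes the joint law of these draws by at most $\gamma/4$ in total variation. The total running time and the size of the hypothesis are thus $\mathrm{poly}(N/\gamma)$.

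## C Limitations and Future Directions

**The hard distributions.**

*Description length.* Our base distributions are unknown to the learner and need not have short descriptions. The reduction does not cover learners that are given a succinct model of $D$.

*Regularity.* The distributions are strictly positive and, for uniform $P$, have overlap. They are not $\kappa$-regular for a constant $\kappa$, so there is no conflict with the results for sparse Markov random fields. Theorem 1 applies to regular distributions, but we prove no lower bound for them.

*Other perturbations.* We use the fact that an external field reweights the whole distribution. The argument does not apply to smoothing by independent bit flips.

**The threshold.** The two sides of Corollary 2 differ by a factor of about $\log\log\log n$. Its upper bound also needs overlap, whereas Theorem 2 and Corollary 1 do not. We do not know whether that condition can be removed.
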